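# The number of feasibility tests needed to locate service centers with precedence or distance constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaufman and Tamir solved the weighted minmax location problem on the line with precedence constraints by $O(\log n)$ feasibility tests, each of which computes the least feasible point above a given vector. We study algorithms that know the customers and their weights, but see the constraints only through such tests, applied to arbitrary vectors and in either direction. Our bounds count tests, not running time. We prove that $\Omega(\log n)$ tests are necessary, even with randomization and even when the precedence graph is a directed path. For polynomially bounded integer data the optimal number drops to $\Theta(\log n/\log\log n)$ for deterministic algorithms and to $\Theta(\sqrt{\log n})$ for randomized ones. For distance constraints with unrestricted data, the optimal number is $\Theta(n)$ deterministically and $\Theta(\log n)$ with randomization. In particular, the candidate set that Kaufman and Tamir sought for this generalization cannot be obtained deterministically from fewer than $\lfloor n/2\rfloor$ tests.

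## Introduction

Let $v_1,\dots,v_n$ be customers on the real line, with positive weights $w_1,\dots,w_n$. Put $r_i=1/w_i$ and $V=\{1,\dots,n\}$. Customer $i$ is served by a center $x_i$, and we seek

$$z^*=\min_{x\in S}\ \max_{i\in V}\ w_i|x_i-v_i|,\qquad S=\{x\mid x_i\le x_j+a_{ij}\text{ for all }(i,j)\in E\}. \tag{1}$$

Here $G=(V,E)$ is a directed graph, and $S$ is assumed nonempty. We call (1) the *distance model*. The case where all $a_{ij}=0$ is the *precedence model*, also known as weighted $L_\infty$ isotonic regression.

Let $d_{ij}$ be the length of a shortest path from $i$ to $j$, with $d_{ii}=0$, and $d_{ij}=\infty$ if there is no path. The least element of $\{x\in S\mid x\ge\alpha\}$ is

$$x_j=\max_i\ (\alpha_i-d_{ij}),\qquad j\in V. \tag{2}$$

Thus $z\ge z^*$ if and only if (2), with $\alpha_i=v_i-r_iz$, gives $x_j\le v_j+r_jz$ for all $j$. This is the feasibility test of Kaufman and Tamir [6], and it yields their formula

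$$z^*=\max_{i,j}z_{ij},\qquad z_{ij}=\frac{v_i-v_j-d_{ij}}{r_i+r_j}. \tag{3}$$

In the precedence model $z^*$ lies in the set $R=\{(v_i-v_j)/(r_i+r_j)\}$, which does not depend on $G$. Algorithm 2 of [6] searches $R$ with $O(\log n)$ tests. For the distance model, [6] computes all the $d_{ij}$, which amounts to $n$ tests, and leaves open whether an efficiently searchable analogue of $R$ exists.

If a test returned only yes or no, counting would show that a logarithmic number is needed. But a test returns $n$ numbers, and $\alpha$ can be chosen freely. This can help: for equal weights, [6] solves the precedence model with a single test. Our purpose is to determine how much it helps in general.

A *lower test* takes any $\alpha\in(\mathbb R\cup\{-\infty\})^n$. It returns (2) and, for each finite $x_j$, the smallest maximizing index $i(j)$. An *upper test* takes any $\beta\in(\mathbb R\cup\{\infty\})^n$ and returns $x_i=\min_j(\beta_j+d_{ij})$, with the smallest minimizing indices. A *test algorithm* knows $v$ and $w$, learns about $S$ only through adaptively chosen tests, and must output $z^*$. All other computation is free. A randomized algorithm may err with probability $1/3$, and its cost is its expected number of tests on a worst instance. Finding optimal centers is equivalent to finding $z^*$, up to one test.

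An instance has *size* $(n,U)$ if it has at most $n$ customers, and the $v_i$, the $w_i$ and the finite $d_{ij}$ are integers of absolute value at most $U$. We write $u=\log U$, with logarithms to base 2, and let $U=\infty$ stand for arbitrary real data. For large $n$ and $U$ we prove that the optimal numbers of tests are as follows.

| | Deterministic | Randomized |
|---|---|---|
| Distance model | $\Theta(\min\{n,\ u/\log u\})$ | $\Theta(\min\{\log n,\ \sqrt u\})$ |
| Precedence model | $O(\min\{\log n,\ u/\log u\})$, tight if $u=O(\log n)$ or $u=\Omega(\log^2n)$ | $\Theta(\min\{\log n,\ \sqrt u\})$ |

Later work on the precedence model has concerned running time. Stout [11] obtained $O(|E|\log n)$ time on connected acyclic graphs. He also obtained linear time on paths, trees and grids [10], after observing that the earlier search procedures perform $\Omega(\log n)$ tests. Kyng, Rao and Sachdeva [7] obtained linear expected time on acyclic graphs by running tests on shrinking subgraphs. These linear-time methods inspect the graph, so our bounds do not conflict with them. We know of no earlier lower bound for algorithms that may use the whole output of arbitrary tests.

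Several ideas below come from elsewhere. Recursively nested hard instances are used for two-variable linear programming, in a communication model, in [1]. Our algorithms are variants of the Newton–Dinkelbach method [4]. They use the random pivoting of [2, 8], a look-ahead step related to that of [3], and an inequality of Radzik [9]. The $O(\log n)$ randomized upper bound is a direct application of random pivoting.

## The lower bound for precedence constraints

It is convenient to construct instances in which the $r_i$, rather than the $w_i$, are integers. The first lemma shows that this is harmless.

**Lemma 1.** *Consider instances with at most $n$ customers in which the $v_i$, the $r_i$ and the finite $d_{ij}$ are integers of absolute value at most $M$. Any test algorithm for size $(n,16M^4)$ solves them at the same cost.*

**Proof.** Put $U=16M^4$ and run the algorithm with the weights $w_i'=\lceil Uw_i\rceil\le U$. The answers to tests do not involve the weights. Since $Uw_i\le w_i'\le Uw_i(1+M/U)$ and $z^*\le 3M/2$, the new optimum $z'$ satisfies
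$$0\le z'/U-z^*<1/(4M^2).$$
By (3), $z^*$ is a fraction with denominator at most $2M$. Distinct such fractions differ by at least $1/(4M^2)$, so $z^*$ is the largest one not exceeding $z'/U$. □

Fix integers $C\ge2$ and $L\ge1$, and put
$$k=2C\cdot4^{\lceil L/C\rceil},\qquad \Lambda=20kC+1,\qquad \Delta_t=\Lambda^{L-t-1}.$$
Take a complete tree of depth $L$ in which each inner vertex has $2C$ children, labelled $(\sigma,g)$ with $\sigma=\pm1$ and $1\le g\le C$. We will define one set of customers, and for each leaf a directed path through them. The aim is that a test should reveal only a few steps of the route from the root to the hidden leaf.

Each vertex $\tau$ carries two sets $A_{+1}(\tau),A_{-1}(\tau)$ and an integer point $P(\tau)=(z(\tau),y(\tau))$. At the root, both sets are $\{2,4,\dots,2k\}$ and $P=(\Lambda^L,0)$.

Let $\tau$ have depth $t<L$. Split each $A_\sigma(\tau)$ into blocks $B_{\sigma,1}<\dots<B_{\sigma,C}$ of consecutive elements, with sizes differing by at most one. For $h<C$ let $\theta_{\sigma,h}=1+\max B_{\sigma,h}$. Define the *offsets*
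$$e_{\sigma,g}=\Big(g,\ \sigma\Big(3kC-\sum_{h<g}\theta_{\sigma,h}\Big)\Big).$$
The child $(\sigma,g)$ removes $B_{\sigma,g}$ from $A_\sigma$, keeps $A_{-\sigma}$, and has the point $P(\tau)+\Delta_te_{\sigma,g}$.

All blocks are nonempty. Indeed, removing a block multiplies $|A_\sigma|+C-1$ by at least $1-1/C$. As $(1-1/C)^C\ge1/4$, this quantity never falls below $2C$.

For $r\in\{2,4,\dots,2k\}$ let $f_{\sigma,r}(z,y)=\sigma y+rz$.

**Lemma 2.** *Every offset $e$ satisfies $|f_{\sigma,r}(e)|\le5kC$. If $r\in B_{\sigma,g}$, then $f_{\sigma,r}(e)\le f_{\sigma,r}(e_{\sigma,g})-1$ for every other offset $e$ of the same vertex.*

**Proof.** The first claim follows from $0\le\sum_{h<g}\theta_{\sigma,h}\le2kC$ and $2\le rg\le2kC$. The same bounds give
$$f_{\sigma,r}(e_{-\sigma,h})\le kC\le f_{\sigma,r}(e_{\sigma,g})-2 .$$
Finally, $f_{\sigma,r}(e_{\sigma,h+1})-f_{\sigma,r}(e_{\sigma,h})=r-\theta_{\sigma,h}$. For $r\in B_{\sigma,g}$ this is at least $1$ when $h<g$, and at most $-1$ when $h\ge g$. □

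For each leaf $\mu$ and each sign $\sigma$, create a customer $p=(\mu,\sigma)$ with
$$r_p=\min A_\sigma(\mu),\qquad v_p=y(\mu)+\sigma r_pz(\mu). \tag{4}$$
Call $p$ *high* if its sign $\sigma_p$ is $+1$, and *low* otherwise. Number the customers arbitrarily, and let $N(\tau)$ be the set of those created at leaves below $\tau$.

If $\tau$ is an inner vertex and $p\in N(\tau)$, then $r_p$ lies in exactly one block $B_{\sigma_p,g}$ of $\tau$. We say that the child $\tau'=(\sigma_p,g)$ *rejects* $p$. In that case $p\notin N(\tau')$. Note that a child rejects customers of one sign only.

Now fix a leaf $\lambda$, with ancestors $\tau_0,\dots,\tau_L=\lambda$. In $N(\lambda)$, put the high customer before the low one. For $t<L$, divide $N(\tau_t)\setminus N(\tau_{t+1})$ into four groups, according to sign and to rejection by $\tau_{t+1}$. Order each group by index, and order $N(\tau_t)$ as

$$\text{other low},\quad \text{rejected high},\quad N(\tau_{t+1}),\quad \text{rejected low},\quad \text{other high}. \tag{5}$$

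Let $G_\lambda$ be the directed path through all the customers in the resulting order.

**Proposition 3.** *The optimal value for the precedence graph $G_\lambda$ is $z(\lambda)$.*

**Proof.** Write $P(\lambda)=(z_0,y_0)$, so that $z_0\ge\Lambda^L$. For $p=(\mu,\sigma)$ define
$$\eta_p=f_{\sigma,r_p}(P(\mu)-P(\lambda)).$$
By (4), $v_p=y_0+\sigma_p(r_pz_0+\eta_p)$. Hence, if $p$ precedes $q$,

$$(r_p+r_q)(z_{pq}-z_0)=\sigma_p\eta_p-\sigma_q\eta_q-(1-\sigma_p)r_pz_0-(1+\sigma_q)r_qz_0. \tag{6}$$

The *level* of $p$ is the largest $t$ with $p\in N(\tau_t)$. If the level is at least $t$, then Lemma 2 gives

$$|\eta_p|\le10kC\sum_{s=t}^{L-1}\Delta_s\le\tfrac12\Lambda^{L-t}. \tag{7}$$

Suppose that $p$ has level $t<L$ and is rejected by $\tau_{t+1}$. By Lemma 2, the two offsets taken at depth $t$ contribute at most $-\Delta_t$ to $\eta_p$. The deeper offsets contribute at most $\Delta_t/2$, as in (7). Thus

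$$\eta_p\le-\Delta_t/2. \tag{8}$$

If $p$ is low or $q$ is high, (7) shows that (6) is at most $\Lambda^L-4z_0<0$. So let $p$ be high and $q$ low, in which case (6) equals $\eta_p+\eta_q$. There are three cases.

(I) Both have the same level $t<L$. Since $p$ precedes $q$, (5) forces both to be rejected by $\tau_{t+1}$, which is impossible.

(II) Their levels differ, and $t$ is the smaller. By (5), the customer of level $t$ is rejected by $\tau_{t+1}$. Apply (8) to it, and apply (7) with $t+1$ to the other. This gives $\eta_p+\eta_q\le0$.

(III) Both have level $L$. Then $\eta_p=\eta_q=0$ and $z_{pq}=z_0$.

The proposition now follows from (3). □

**Lemma 4.** *For every inner vertex $\tau$ and every test, there is a child $\tau'$ of $\tau$ such that the test has the same answer on all $G_\lambda$ with $\lambda$ below $\tau'$.*

**Proof.** Consider a lower test. Rank the customers by decreasing $\alpha$, breaking ties in favor of smaller indices. The answer at $q$ is determined by the best-ranked customer among $q$ and its predecessors.

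Let $p$ be the best-ranked member of $N(\tau)$. If $p$ is high, let $\tau'$ be the child that rejects it. If $p$ is low, let $\tau'$ be a child $(+1,g)$ with $p\notin N(\tau')$; one exists since $C\ge2$. In both cases (5) places $p$ before $N(\tau')$.

For $\lambda$ below $\tau'$, the path $G_\lambda$ consists of a sequence $X$ containing $p$, then $N(\tau')$ in some order, then a sequence $Y$. Neither $X$ nor $Y$ depends on $\lambda$. A customer in $X$ or $Y$ therefore has a fixed set of predecessors. A customer in $N(\tau')$ receives the best-ranked member of $X$. So the answer does not depend on $\lambda$.

For an upper test, rank by increasing $\beta$ and place $p$ after $N(\tau')$. This is done by the rejecting child if $p$ is low, and by a child $(-1,g)$ with $p\notin N(\tau')$ if $p$ is high. The rest is symmetric. □

**Theorem 5.** *The instances $G_\lambda$ have $2(2C)^L$ customers, and their $v_p$ and $r_p$ are integers with $O(L\log C+L^2/C)$ bits. On these instances every deterministic test algorithm needs at least $L$ tests. For $C=2$, every randomized test algorithm has cost at least $L/12$.*

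**Proof.** We have $|y(\mu)|\le\Lambda^L$ and $z(\mu)\le2\Lambda^L$, so $|v_p|\le\Lambda^{L+1}$. Since $\log\Lambda=O(\log C+L/C)$, the bound on the data follows. Also, the base-$\Lambda$ expansion of $z(\lambda)$ displays all the labels $g$ on the route to $\lambda$. Leaves with different sequences of these labels therefore have different optimal values.

Against a deterministic algorithm, start at the root and respond to each test by moving to the child given by Lemma 4. After fewer than $L$ tests we are at an inner vertex. All leaves below it agree with the answers, and they do not all have the same optimal value.

Now let $C=2$. Choose $\lambda$ uniformly at random, and condition on the random bits of the algorithm. We maintain a revealed ancestor $\tau$ of $\lambda$, initially the root, which determines all answers so far. At each test, reveal further ancestors one at a time. Stop on reaching a leaf, or a vertex that is the child chosen by Lemma 4 for its parent and this test. The new $\tau$ determines the answer.

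Given the past, $\lambda$ is uniform below $\tau$. Each revealing step is thus the last with probability at least $1/4$, and each test increases the depth of $\tau$ by at most $4$ in conditional expectation.

If the expected number of tests is $T$, the expected final depth is at most $4T$. Hence the final $\tau$ is a leaf with probability at most $4T/L$. When it is not a leaf, the next label $g$ is still uniform, and the output is correct with probability at most $1/2$. The overall success probability is at most $1/2+2T/L$, which forces $T\ge L/12$. □

## The lower bound for distance constraints

We next show that deterministic algorithms need far more tests in the distance model. This holds already for the symmetric constraints $|x_i-x_j|\le a_{ij}$ of [5], with lengths forming a metric.

Fix $k\ge2$, and put $\Gamma=6k^3$, $Z=\Gamma^{k-1}$ and $K=2kZ$. Place customers $p_1,\dots,p_k$ at $3K$ and customers $q_1,\dots,q_k$ at $0$, with $r_{p_i}=r_{q_i}=i$. For a hidden $k\times k$ matrix $\zeta$ with entries in $[0,Z]$, impose

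$$|x_{p_i}-x_{q_j}|\le3K-(i+j)\zeta_{ij},\qquad |x_{p_i}-x_{p_j}|\le K,\qquad |x_{q_i}-x_{q_j}|\le K. \tag{9}$$

The lengths between the two sides lie in $[2K,3K]$, so the triangle inequality holds. The lengths in (9) are therefore the shortest path distances, and (3) gives $z^*=\max_{i,j}\zeta_{ij}$.

**Proposition 6.** *Let $0\le t<k$ and $\delta_t=\Gamma^{k-1-t}$. The first $t$ tests of any deterministic algorithm can be answered so that the following hold for some integer $h_t\in[\delta_t,Z]$.*

(a) *At most $tk$ entries of $\zeta$ are fixed, each to an integer in $[0,h_t-\delta_t]$.*

(b) *Every choice of the other entries in $[0,h_t]$ agrees with all the answers.*

**Proof.** We use induction, starting with $h_0=Z$. Consider test $t\ge1$. As $d$ is symmetric, an upper test with $\beta$ is equivalent to a lower test with $-\beta$. So consider a lower test, and assume that $\alpha$ has a finite entry, since otherwise there is nothing to answer. Assume also that $\max\alpha$ is attained at some $p_i$. In the other case, exchange the two sides and transpose $\zeta$.

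Each $p_i$ receives at least $\max\alpha-K$ from its own side, and at most $\max\alpha-2K$ from the other. Its answer is thus independent of $\zeta$. The answer at $q_j$ is determined by the maximum and the maximizers of

$$\alpha_{p_i}+(i+j)\zeta_{ij},\qquad i=1,\dots,k. \tag{10}$$

For finite $\alpha_{p_i}$, let $\ell_i(z)=\alpha_{p_i}+iz$. These lines have fewer than $k^2$ crossing points. Consider the $k^2$ integers
$$h_{t-1}-\delta_{t-1}+6ks\delta_t,\qquad s=1,\dots,k^2,$$
the largest of which is $h_{t-1}$. The abscissa of a crossing point is at distance less than $3k\delta_t$ from at most one of them. So one of these integers, which we take as $h_t$, satisfies
$$|\ell_i(h_t)-\ell_{i'}(h_t)|\ge3k\delta_t\qquad\text{for all }i\ne i'.$$

In each column $j$, consider the unfixed entries $(i,j)$ with $\alpha_{p_i}$ finite. If there are any, take the one with the largest $\ell_i(h_t)$ and fix it to $h_t-\delta_t$. For any other such entry $(i',j)$ and any value $\zeta_{i'j}\le h_t$,
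$$\alpha_{p_{i'}}+(i'+j)\zeta_{i'j}\le\ell_i(h_t)+jh_t-3k\delta_t<\alpha_{p_i}+(i+j)(h_t-\delta_t).$$
Hence the fixed entries determine the maximum and the maximizers of (10). Together with $h_t\le h_{t-1}$, this proves (b). At most $k$ new entries were fixed, and $h_t-\delta_t\ge h_{t-1}-\delta_{t-1}$, which proves (a). □

**Theorem 7.** *On the instances (9), with $n=2k$ customers and integer $\zeta$, every deterministic test algorithm needs at least $k$ tests. The $v_i$, $r_i$ and $d_{ij}$ are integers with $O(k\log k)$ bits. If real $\zeta$ is allowed, no deterministic procedure with fewer than $k$ tests can always confine $z^*$ to a finite set.*

**Proof.** After $t<k$ tests, some entry is unfixed. Setting all unfixed entries to a common value in $[h_t-\delta_t,h_t]$ makes $z^*$ equal to that value. This interval contains at least two integers. All the data are at most $3K\le\Gamma^k$. □

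Thus an analogue of $R$ cannot be computed from the customers, the weights and fewer than $\lfloor n/2\rfloor$ deterministic tests. The theorem does not exclude one that is built by reading the arc lengths directly.

## The algorithms

The algorithms of this section apply to the distance model, and hence also to the precedence model. They never err.

For $I,J\subseteq V$ let $z_{I,J}=\max\{z_{ij}\mid i\in I,\ j\in J\}$, and write $z_I=z_{I,V}$. Given a nonempty $I$ and a number $z$, perform the lower test with $\alpha_i=v_i-r_iz$ on $I$ and $\alpha_i=-\infty$ elsewhere. Whenever $x_j$ is finite, the answer reveals $d_{i(j),j}$, and hence $z_{i(j),j}$. Let $F_I(z)$ be the largest of these values $z_{i(j),j}$. It is at most $z_I$. Subtracting $v_j+r_jz$ in (2) shows that

$$i(j)\ \text{ maximizes }\ (r_i+r_j)(z_{ij}-z)\ \text{ over }i\in I. \tag{11}$$

In particular, $F_I(z)>z$ whenever $z<z_I$.

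**Lemma 8.** *Suppose that $z<z_{I,J}$, and that $r_i+r_j\le(1+\varepsilon)(r_{i'}+r_j)$ for all $i,i'\in I$ and $j\in J$. Then*
$$F_I(z)-z\ge\frac{z_{I,J}-z}{1+\varepsilon},\qquad\text{and so}\qquad z_{I,J}-F_I(z)\le\varepsilon(z_{I,J}-z).$$

**Proof.** Let $z_{I,J}=z_{i'j}$ and $i=i(j)$. By (11), $(r_i+r_j)(z_{ij}-z)\ge(r_{i'}+r_j)(z_{I,J}-z)$. Divide by $r_i+r_j$. □

For instances of size $(n,U)$, with $16\le U<\infty$, we have $z_{ij}=(v_i-v_j-d_{ij})w_iw_j/(w_i+w_j)$. Any positive difference of two nonnegative values $z_{ij}$ therefore lies in $[1/(4U^2),\,2U^2]$. Consequently,

$$\text{the ratio of any two such differences is less than }U^5. \tag{12}$$

In both algorithms the variable $z$ always equals some nonnegative $z_{ij}$. Recall that $z_{ii}=0$.

The first algorithm has a parameter $\varepsilon\in[0,1)$. It uses a partition of $V$ into classes, within each of which the weights differ by a factor of at most $1+\varepsilon$.

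**Algorithm A.**

*Step* 1. Set $z=0$.

*Step* 2. Perform the upper test with $\beta_j=v_j+r_jz$. Call a class $I$ *live* if $x_i<v_i-r_iz$ for some $i\in I$, or equivalently if $z_I>z$. If no class is live, output $z$ and stop.

*Step* 3. Choose a live class $I$ uniformly at random. Set $z'=F_I(z)$ and $z''=z'+\varepsilon(z'-z)$.

*Step* 4. Replace $z$ by $\max\{z',F_V(z'')\}$ and return to Step 2.

**Proposition 9.** *For suitable $\varepsilon$ and classes, Algorithm A finds $z^*$ with $O(\min\{\log n,\sqrt u\})$ expected tests.*

**Proof.** The value $z$ increases strictly and never exceeds $z^*$, and the algorithm stops exactly when $z=z^*$. By Lemma 8 with $J=V$, we have $z''\ge z_I$. Each iteration falls into one of two cases.

(I) $z''<z^*$. Then the new $z$ exceeds $z''\ge z_I$. Every class $I'$ with $z_{I'}\le z_I$ is no longer live.

(II) $z''\ge z^*$. Then $z^*-z'\le\varepsilon(z'-z)\le\varepsilon(z^*-z)$.

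Call an iteration *good* if at most half of the live classes $I'$ have $z_{I'}>z_I$. Given the past, this has probability at least $1/2$. A good iteration either halves the number of live classes, or multiplies the gap $z^*-z$ by at most $\varepsilon$. Neither quantity ever increases.

With $\varepsilon=0$ and singleton classes, there are $O(\log n)$ good iterations, for arbitrary real data.

For finite $U$, take instead $\varepsilon=2^{-\sqrt u}$, and classify $i$ by $\lfloor\log w_i/\log(1+\varepsilon)\rfloor$. There are at most $1+u/\varepsilon$ classes, so their number can be halved only $O(\sqrt u)$ times. By (12), case (II) occurs at most $\lceil5\sqrt u\,\rceil$ times.

For either choice, the expected number of iterations is at most twice the bound on good iterations. Each iteration uses three tests. □

The second algorithm is deterministic, and is intended for finite $U$. Put $D=\lceil u^{1/3}\rceil$, $Q=U^{1/D}$ and $b_i=\lfloor\log_Qw_i\rfloor\in\{0,\dots,D\}$. Call a pair $(i,j)$ *far* if $|b_i-b_j|\ge2$.

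The *mirror instance* is obtained by negating $v$ and reversing all arcs. Its matrix $(z_{ij})$ is the transpose of the original one, and its lower tests are upper tests of the original instance.

**Algorithm B.**

*Step* 1. Set $z=0$.

*Step* 2. For each $t=0,\dots,D$ such that $I_t=\{i\mid b_i\ge t+2\}$ is nonempty, replace $z$ by $\max\{z,F_{I_t}(z)\}$ a total of $5D$ times.

*Step* 3. Keeping the current $z$, repeat Step 2 on the mirror instance.

*Step* 4. While $F_V(z)>z$, replace $z$ by $F_V(z)$. Output $z$.

**Proposition 10.** *Algorithm B finds $z^*$ with $O(u/\log u)$ tests.*

**Proof.** Correctness follows from the stopping rule. Steps 2 and 3 use $O(u^{2/3})$ tests.

Let $J_t=\{j\mid b_j=t\}$. For $i\in I_t$ and $j\in J_t$ we have $r_i\le r_j/Q$, so Lemma 8 applies with $\varepsilon=1/Q$. Since $Q^{5D}=U^5$, (12) shows that Step 2 achieves $z\ge z_{I_t,J_t}$. After Step 3, therefore, $z\ge z_{ij}$ for every far pair.

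Fix $j$ such that $z^*=z_{ij}$ for some $i$. Let $z_0<\dots<z_T$ be the values below $z^*$ that are tested in Step 4; we may assume $T\ge1$. Let $i_t$ be the index $i(j)$ returned at $z_t$, and put
$$s_t=r_{i_t}+r_j,\qquad \varphi_t=s_t(z_{i_tj}-z_t).$$
By (11), $\varphi_t>0$, so $(i_t,j)$ is not far. Hence $r_j<s_t\le(1+Q^2)r_j$.

Using (11) again, and then $z_{t+1}\ge z_{i_tj}$, we obtain Radzik's inequality
$$\varphi_t\ge\varphi_{t+1}+s_{t+1}(z_{t+1}-z_t)\ge\varphi_{t+1}+\frac{s_{t+1}}{s_t}\varphi_t .$$
Thus $\varphi_{t+1}/\varphi_t\le1-s_{t+1}/s_t\le\ln(s_t/s_{t+1})$. These $T$ ratios sum to at most $H=\ln(1+Q^2)=O(u^{2/3})$. By (12) and the inequality of arithmetic and geometric means,
$$U^{-8}\le\frac{1}{(1+Q^2)U^5}\le\frac{\varphi_T}{\varphi_0}\le\Big(\frac HT\Big)^T .$$
So $T\log(T/H)\le8u$. Either $T\le Hu^{1/6}=O(u^{5/6})$, or $T\le48u/\log u$. □

We can now collect the bounds.

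**Theorem 11.** *For all sufficiently large $n$ and $U$, including $U=\infty$, the optimal cost of a test algorithm on instances of size $(n,U)$ is as follows.*

(a) *With randomization, it is $\Theta(\min\{\log n,\sqrt u\})$ in both models.*

(b) *Deterministically, in the distance model, it is $\Theta(\min\{n,u/\log u\})$.*

(c) *Deterministically, in the precedence model, it is $O(\min\{\log n,u/\log u\})$. This bound is tight when $u=O(\log n)$ or $u=\Omega(\log^2n)$, and is always within a factor $O(\log\log n)$ of optimal.*

*The lower bounds in (a) and (c) hold for directed paths.*

**Proof.** Propositions 9 and 10 give the upper bounds, together with two facts from [6]. First, $n$ tests, each with a single finite $\alpha_i$, reveal all the $d_{ij}$. Second, binary search in $R$ solves the precedence model with $O(\log n)$ tests.

For the lower bounds we use Lemma 1 throughout, and let $c>0$ be a small constant. For (a), apply Theorem 5 with $C=2$ and $L=\lfloor c\min\{\log n,\sqrt u\}\rfloor$. For (b), apply Theorem 7 with $k=\lfloor c\min\{n,u/\log u\}\rfloor$.

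For (c), put $\nu=\min\{u,\log n\}$ and apply Theorem 5 with $C=L=\lfloor c\nu/\log\nu\rfloor$. The logarithm of the number of customers and the bit length of the data are both $O(L\log L)$, so the instances fit. This gives $\Omega(\nu/\log\nu)$, which is tight when $u=O(\log n)$ and is always within the stated factor. When $u=\Omega(\log^2n)$, use (a). □

## Generalizations and concluding comments

The argument of Theorem 5 extends to tests performed in parallel. Suppose that each round contains $q$ tests, where $1\le q\le n$. Reveal ancestors until every test of the round has met its child from Lemma 4, or a leaf is reached. More than $s$ steps are needed with probability at most $q(3/4)^s$, so the expected advance per round is $O(\log(q+1))$. The precedence model with unrestricted data therefore needs $\Omega(\log n/\log(q+1))$ rounds, even with randomization. A $(q+1)$-ary search in $R$ attains this bound.

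Theorem 5 also remains true if tests may be run on induced subgraphs, provided that each $G_\lambda$ is replaced by its transitive closure. Such a test is then an ordinary test with infinite entries on the deleted nodes. Deleting nodes can make individual tests cheaper, but in the worst case it does not reduce the order of their number.

One range remains unsettled. For deterministic algorithms in the precedence model, with $u$ asymptotically between $\log n$ and $\log^2n$, our bounds differ by a factor of up to $\log\log n$.
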